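\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Rad}{\mathfrak{R}_{n}(\mathcal{G})}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}

\title{Learning from Similarity-Confidence Data without Symmetrization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weak supervision can take the form of \emph{similarity confidence (Sconf)}, the probability that two unlabeled examples have the same class. Cao et al.\ showed that Sconf data give an unbiased estimator of the classification risk, and they bounded the estimation error of its minimizer. We give a short proof of both statements. Unbiasedness takes one conditional expectation. The error bound follows by iterating an elementary inequality for a single data pair. The proof uses no ghost sample, symmetrization, contraction theorem or union bound, and its only concentration tool is Hoeffding's lemma for one bounded variable. It keeps the original assumptions and constants, improves $\ln(2/\delta)$ to $\ln(1/\delta)$, and avoids a step of the original proof in which a factor of two is lost.
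\end{abstract}

\section{Introduction}
Class labels are often costly or sensitive, and \emph{weakly supervised learning} asks what can be used in their place. One answer is information about pairs of examples, such as similar pairs together with unlabeled data \cite{SU}, or similar and dissimilar pairs \cite{SD}. In \emph{Sconf learning}, introduced by Cao, Feng, Xu, An, Niu and Sugiyama \cite{Sconf}, the learner sees independent unlabeled pairs and, for each pair, the probability that the two hidden labels agree.

The main result of \cite{Sconf} has two parts: a reweighted empirical risk is unbiased (their Theorem 3), and its minimizer obeys a Rademacher complexity bound (their Theorem 4).\footnote{Numbers refer to the arXiv version of February 2021.} The first part is derived there from a density formula and two integral lemmas. The second combines a case analysis of the gradient of the loss with McDiarmid's inequality, symmetrization, Talagrand's contraction lemma and a union bound.

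This paper shows that much less is needed:
\begin{itemize}
\item We obtain unbiasedness, and the only estimate on the weights that is needed later, from the fact that a rescaled confidence has the same conditional mean as the hidden label (Section~\ref{sec:ure}).
\item We obtain the error bound by repeating one step $n$ times. The step compares every classifier with one fixed, suitably chosen classifier, and this comparison replaces both symmetrization and contraction (Section~\ref{sec:bound}). The bound for noisy confidence is an immediate consequence (Section~\ref{sec:noise}).
\item We show that the uniform deviation bound on which the original proof rests is false as stated (Section~\ref{sec:fail}). Our proof confirms that the theorem deduced from it is nevertheless true.
\end{itemize}

\section{Related Work}
We review earlier work on \emph{risk estimators for pairs} and on \emph{Rademacher bounds}, and indicate what we borrow from each.

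Unbiased risk estimators for hard similarity labels were built in \cite{SU,SD}. Dan, Bao and Sugiyama \cite{Dan} treated such a label as a noisy class label and applied loss correction \cite{Natarajan}, which multiplies the Lipschitz constant of the loss by $1/|\pi_{+}-\pi_{-}|$. Our Lemma~\ref{lem:w} is the soft-label form of their observation, written with the product encoding $yy'$ used in \cite{Bao}. Chiang and Sugiyama \cite[Section 5.1.6]{Chiang} rederived the Sconf risk identity by integrating out one member of the pair and applying a decontamination matrix. Later, Tate et al.\ \cite{Tate} gave an estimator and an error bound for Sconf combined with a second weak label.

The usual route to a Rademacher bound \cite{BM,SSBD} passes through bounded differences \cite{McDiarmid}, symmetrization and contraction \cite{LT}. We reuse several ideas from that literature. Treating one variable at a time against an arbitrary offset, and the elementary inequality (\ref{eq:M}) below, come from the proof of contraction by Meir and Zhang \cite{MZ}; see also \cite{Maurer}. Potentials that join an observed past to a Rademacher future were used in online learning by Rakhlin, Shamir and Sridharan \cite{RSS}, who control them by symmetrization. Iterating a conditional exponential moment is the method of Hoeffding and Azuma \cite{Hoeffding,Azuma}. It is also well known that one-sided deviations suffice for estimation error \cite[Theorem 26.5]{SSBD}. The step that we have not seen elsewhere is the choice of the fixed classifier in the proof of Lemma~\ref{lem:one}.

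\section{Preliminaries}
This section fixes the setting, which is that of \cite{Sconf}. All proofs are in the appendices.

\subsection{Ordinary Classification}
A labeled example $(\x,y)\in\mathcal{X}\times\{-1,+1\}$ has distribution $p(\x,y)$, with class priors $\pi_{\pm}=p(y=\pm1)$. For a loss $\ell\geq0$, the classification risk of $g:\mathcal{X}\to\mathbb{R}$ is
\[
R(g)=\E[\ell(g(\x),y)].
\]
We write $\Delta=\pi_{+}-\pi_{-}=\E[y]$. The estimator below is defined only when $\Delta\neq0$, which we assume. As in \cite{Sconf}, the losses $\ell(g(\x),\pm1)$ are understood to be integrable and suprema over classifiers to be measurable.

\subsection{Sconf Data and Their Empirical Risk}
Let $(\x,y)$ and $(\x',y')$ be independent labeled examples. The pair $\z=(\x,\x')$ has similarity confidence $s(\z)=p(y=y'\mid\x,\x')$. The learner receives $n$ independent copies $\z_{i}=(\x_{i},\x_{i}')$ of $\z$ and the values $s_{i}=s(\z_{i})$. With the weights
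\[
w_{+1}(\z)=\frac{s(\z)-\pi_{-}}{\Delta},\qquad w_{-1}(\z)=\frac{\pi_{+}-s(\z)}{\Delta},
\]
the empirical risk of \cite{Sconf} is
\begin{equation}\label{eq:emp}
\hat{R}(g)=\frac1n\sum_{i=1}^{n}\Ls(g,\z_{i}),\qquad
\Ls(g,\z)=\sum_{c=\pm1}w_{c}(\z)\,\frac{\ell(g(\x),c)+\ell(g(\x'),c)}{2}.
\end{equation}

\subsection{Model Class}\label{sec:ass}
For the error bounds, $\G$ is a class of functions with values in $[-C_{g},C_{g}]$. On this interval, both functions $\ell(\cdot,\pm1)$ are $L_{\ell}$-Lipschitz and at most $C_{\ell}$, where $C_{\ell}>0$. Minimizers of $R$ and $\hat{R}$ over $\G$ are denoted by $g^{*}$ and $\hat{g}$. The Rademacher complexity of $\G$ is
\[
\Rad=\E\sup_{g\in\G}\frac1n\sum_{i=1}^{n}\sigma_{i}g(\x_{i}),
\]
where the $\sigma_{i}$ are independent uniform signs, independent of the data.

\section{Failure of the Two-Sided Deviation Bound}\label{sec:fail}
The original proof bounds $R(\hat{g})-R(g^{*})$ by $2\sup_{g}|R(g)-\hat{R}(g)|$. It then applies Lemma 6 of \cite{Sconf}, which asserts that with probability at least $1-\delta$,
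\begin{equation}\label{eq:two}
\sup_{g\in\G}|R(g)-\hat{R}(g)|\leq\frac{L_{\ell}\Rad}{|\Delta|}+\frac{C_{\ell}}{|\Delta|}\sqrt{\frac{\ln(2/\delta)}{2n}}.
\end{equation}
Could one simplify the proof by shortening the derivation of (\ref{eq:two})? The answer is no. That derivation omits the factor $2$ in the symmetrization inequality, and the omission matters.

\begin{proposition}\label{prop:fail}
For $n=2000$ and $\delta=0.1$, there are a distribution, a loss and a finite class satisfying the assumptions of Section~\ref{sec:ass} for which (\ref{eq:two}) fails on every sample.
\end{proposition}

With the factor restored, the original argument gives the complexity term $4L_{\ell}\Rad/|\Delta|$, twice the stated one. A one-sided version of it would recover the stated constant, but would still rely on all three classical tools. The next section needs none of them, and does not depend on Proposition~\ref{prop:fail}.

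\section{Direct Analysis of Sconf Learning}
We first prove unbiasedness, then the estimation error bound, and finally its extension to noisy confidence.

\subsection{Unbiasedness of the Risk Estimator}\label{sec:ure}
Everything that we need about the data is contained in the following lemma.

\begin{lemma}\label{lem:w}
For $c=\pm1$ we have $\E[w_{c}(\z)\mid\x]=p(y=c\mid\x)$, and likewise with $(\x',y')$ in place of $(\x,y)$. Moreover, $|w_{+1}|+|w_{-1}|\leq1/|\Delta|$.
\end{lemma}

Each weight is thus an unbiased estimate of a class posterior, which gives Theorem 3 of \cite{Sconf}.

\begin{theorem}\label{thm:ure}
For every $g$, we have $\E[\hat{R}(g)]=\E[\Ls(g,\z)]=R(g)$.
\end{theorem}

\subsection{Estimation Error Bound}\label{sec:bound}
Put $K=L_{\ell}/|\Delta|$ and $B=C_{\ell}/|\Delta|$. The triangle inequality in (\ref{eq:emp}) and the bound on the weights show that, for all $g,h\in\G$,
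\begin{align}
|\Ls(g,\z)-\Ls(h,\z)|&\leq\tfrac{K}{2}\big(|g(\x)-h(\x)|+|g(\x')-h(\x')|\big),\label{eq:lip}\\
|\Ls(g,\z)-\Ls(h,\z)|&\leq B.\label{eq:bdd}
\end{align}
The key lemma exchanges the fluctuation caused by one pair for one Rademacher term.

\begin{lemma}\label{lem:one}
For every bounded function $a:\G\to\mathbb{R}$ and a uniform sign $\sigma$ independent of $\x$,
\[
\E\sup_{g\in\G}\big[a(g)+R(g)-\Ls(g,\z)\big]\leq\E\sup_{g\in\G}\big[a(g)+2K\sigma g(\x)\big].
\]
\end{lemma}

The idea is to compare each $g$ with a maximizer $h$ of $a/2+R$. This $h$ does not depend on $\z$, so its own fluctuation $R(h)-\Ls(h,\z)$ has mean zero. Applying the lemma once for each pair gives the error bound.

\begin{theorem}\label{thm:main}
Let $0<\delta<1$ and
\[
\varepsilon_{n}(\delta)=\frac{2L_{\ell}\Rad}{|\pi_{+}-\pi_{-}|}+\frac{2C_{\ell}}{|\pi_{+}-\pi_{-}|}\sqrt{\frac{\ln(1/\delta)}{2n}}.
\]
With probability at least $1-\delta$, all $g\in\G$ satisfy
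\begin{equation}\label{eq:main}
R(g)-R(g^{*})\leq\hat{R}(g)-\hat{R}(g^{*})+\varepsilon_{n}(\delta),
\end{equation}
and in particular $R(\hat{g})-R(g^{*})\leq\varepsilon_{n}(\delta)$.
\end{theorem}

Theorem 4 of \cite{Sconf} is the last assertion with $\ln(1/\delta)$ enlarged to $\ln(2/\delta)$. For $\delta\geq1$ it is vacuous.

\subsection{Extension to Noisy Confidence}\label{sec:noise}
Suppose that arbitrary numbers $\bar{s}_{i}$ are used in (\ref{eq:emp}) instead of the $s_{i}$. Let $\bar{R}$ be the resulting empirical risk and $\bar{g}$ its minimizer over $\G$. Since (\ref{eq:main}) covers all classifiers at once, no further probabilistic argument is required.

\begin{corollary}\label{cor:noise}
With probability at least $1-\delta$,
\[
R(\bar{g})-R(g^{*})\leq\varepsilon_{n}(\delta)+\frac{2C_{\ell}}{n|\pi_{+}-\pi_{-}|}\sum_{i=1}^{n}|s_{i}-\bar{s}_{i}|.
\]
\end{corollary}

This implies Theorem 6 of \cite{Sconf} and halves the constants of its first two terms.

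\section{Conclusion}
The main guarantee for Sconf learning rests on two properties of the weights: their conditional means are the class posteriors, and their absolute values sum to at most $1/|\pi_{+}-\pi_{-}|$. A comparison with one fixed classifier, followed by Hoeffding's lemma, turns these properties into the estimation error bound. The whole argument is in Appendices~\ref{app:w}--\ref{app:main}.

\appendix

\section{Proof of Proposition \ref{prop:fail}}
\begin{proof}
Let $x$ be uniform on $[0,1]$ and let $y$ be independent of $x$ with $\pi_{+}=0.9$. Then $\Delta=0.8$, $s\equiv0.82$ and $w_{\pm1}\equiv\pi_{\pm}$. Divide $[0,1]$ into $20n$ equal cells, and let $\G$ consist of the indicators of unions of cells. Take the hinge loss, with $C_{g}=L_{\ell}=1$ and $C_{\ell}=2$. Then
\[
R(g)-\hat{R}(g)=0.8\Big(\frac{1}{2n}\sum_{i=1}^{n}\big(g(x_{i})+g(x_{i}')\big)-\E[g(x)]\Big).
\]
For the indicator of the at most $2n$ occupied cells, this is at least $0.8\cdot0.9=0.72$. On the other hand, $\sigma_{i}g(x_{i})\leq\max\{\sigma_{i},0\}$ gives $\Rad\leq1/2$. The right side of (\ref{eq:two}) is therefore at most $0.625+2.5\sqrt{(\ln20)/4000}<0.7$.
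\end{proof}

\section{Proofs of Lemma \ref{lem:w} and Theorem \ref{thm:ure}}\label{app:w}
\begin{proof}[Proof of Lemma \ref{lem:w}]
Let $u=(2s(\z)-1)/\Delta=\E[yy'\mid\z]/\Delta$. Since $y'$ has mean $\Delta$ and is independent of $(\x,y)$,
\[
\E[u\mid\x]=\E[yy'\mid\x]/\Delta=\E[y\mid\x].
\]
From $\pi_{\pm}=(1\pm\Delta)/2$ we get $w_{c}=(1+cu)/2$. Hence $\E[w_{c}\mid\x]=(1+c\,\E[y\mid\x])/2=p(y=c\mid\x)$, and the same holds for $(\x',y')$ by symmetry. Finally, $|w_{+1}|+|w_{-1}|=\max\{1,|u|\}\leq1/|\Delta|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ure}]
Conditioning on $\x$ gives
\[
\E\sum_{c=\pm1}w_{c}(\z)\,\ell(g(\x),c)=\E\sum_{c=\pm1}p(y=c\mid\x)\,\ell(g(\x),c)=R(g).
\]
Average this with the same identity for $\x'$.
\end{proof}

\section{Proof of Lemma \ref{lem:one}}
\begin{proof}
Let $M(\x)=\E_{\sigma}\sup_{g}[a(g)+2K\sigma g(\x)]$. For any $g,h\in\G$,
\begin{equation}\label{eq:M}
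M(\x)\geq\frac{a(g)+a(h)}{2}+K|g(\x)-h(\x)|,
\end{equation}
because we may use whichever of $g,h$ is larger at $\x$ when $\sigma=+1$, and the other when $\sigma=-1$.

Given $\tau>0$, fix $h\in\G$ at which $a/2+R$ is within $\tau$ of its supremum. For all $g$ and $\z$,
\begin{align*}
a(g)+R(g)-\Ls(g,\z)
&\leq\frac{a(g)+a(h)}{2}+R(h)-\Ls(g,\z)+\tau&&\text{by the choice of }h,\\
&\leq\frac{M(\x)+M(\x')}{2}+R(h)-\Ls(h,\z)+\tau&&\text{by (\ref{eq:lip}) and (\ref{eq:M})}.
\end{align*}
The last expression does not involve $g$, and by Theorem~\ref{thm:ure} its mean is $\E[M(\x)]+\tau$. Let $\tau\to0$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We use Hoeffding's lemma \cite{Hoeffding}: if a random variable $W$ lies in an interval of length $2B$, then $\E[e^{\lambda W}]\leq\exp(\lambda\E[W]+\lambda^{2}B^{2}/2)$ for all $\lambda>0$.

\begin{proof}
Set $\xi_{i}(g)=R(g)-R(g^{*})-\Ls(g,\z_{i})+\Ls(g^{*},\z_{i})$ and $\eta_{i}(g)=2K\sigma_{i}g(\x_{i})$. For $0\leq k\leq n$, let
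\[
V_{k}=\E\Big[\sup_{g\in\G}\Big(\sum_{i\leq k}\xi_{i}(g)+\sum_{i>k}\eta_{i}(g)\Big)\,\Big|\,\z_{1},\dots,\z_{k}\Big].
\]
Thus $V_{0}=2Kn\,\Rad$ and $V_{n}=n\sup_{g}[R(g)-R(g^{*})-\hat{R}(g)+\hat{R}(g^{*})]$.

Fix $k\geq1$ and $\z_{1},\dots,\z_{k-1}$. The bounded random function $a=\sum_{i<k}\xi_{i}+\sum_{i>k}\eta_{i}$ is independent of $(\z_{k},\sigma_{k})$, and
\[
V_{k}=\E_{a}\sup_{g}[a(g)+\xi_{k}(g)],\qquad
V_{k-1}=\E_{a}\E_{\x_{k},\sigma_{k}}\sup_{g}[a(g)+\eta_{k}(g)].
\]
The part $\Ls(g^{*},\z_{k})-R(g^{*})$ of $\xi_{k}$ has mean zero and does not involve $g$, so Lemma~\ref{lem:one} gives $\E_{\z_{k}}[V_{k}]\leq V_{k-1}$. By (\ref{eq:bdd}), $V_{k}$ lies within $B$ of the number $\E_{a}\sup_{g}[a(g)+R(g)-R(g^{*})]$, which does not depend on $\z_{k}$. Hoeffding's lemma therefore yields
\[
\E_{\z_{k}}[e^{\lambda V_{k}}]\leq e^{\lambda V_{k-1}+\lambda^{2}B^{2}/2}.
\]
Iterating over $k$ gives $\E[e^{\lambda(V_{n}-V_{0})}]\leq e^{n\lambda^{2}B^{2}/2}$. For $t=B\sqrt{2n\ln(1/\delta)}$ and $\lambda=t/(nB^{2})$, Markov's inequality then shows that
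\[
\mathbb{P}(V_{n}>V_{0}+t)\leq e^{-t^{2}/(2nB^{2})}=\delta.
\]
Since $V_{0}+t=n\,\varepsilon_{n}(\delta)$, this proves (\ref{eq:main}). The last assertion follows from $\hat{R}(\hat{g})\leq\hat{R}(g^{*})$.
\end{proof}

\section{Proof of Corollary \ref{cor:noise}}
\begin{proof}
Replacing $s_{i}$ by $\bar{s}_{i}$ changes $w_{c}(\z_{i})$ by $c(\bar{s}_{i}-s_{i})/\Delta$. Since $|\ell(g(\x),+1)-\ell(g(\x),-1)|\leq C_{\ell}$, every $g\in\G$ satisfies $|\bar{R}(g)-\hat{R}(g)|\leq\frac{B}{n}\sum_{i}|s_{i}-\bar{s}_{i}|$. Together with $\bar{R}(\bar{g})\leq\bar{R}(g^{*})$, this gives $\hat{R}(\bar{g})-\hat{R}(g^{*})\leq\frac{2B}{n}\sum_{i}|s_{i}-\bar{s}_{i}|$. Now take $g=\bar{g}$ in (\ref{eq:main}).
\end{proof}

\end{document}
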